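# A short proof of strong convergence for a viscosity scheme with an asymptotically nonexpansive mapping and a generalized equilibrium problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Osward, Kumar and Sangago stated a strong convergence theorem for a viscosity scheme that combines a generalized equilibrium step with the powers of an asymptotically nonexpansive mapping $T$, assumed to be "asymptotically regular". Under their other hypotheses, with one step-size condition omitted, we give a short self-contained proof that the scheme converges to the prescribed common solution if and only if $T^{n+1}z_n-T^nz_n\to0$ along its auxiliary sequence $\{z_n\}$. This is the regularity property on which the original argument relies, and it holds whenever $T$ is uniformly asymptotically regular on bounded sets. We also show by an example that the original statement is false if asymptotic regularity is understood only pointwise.

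**Keywords:** Viscosity approximation, Generalized equilibrium problem, Asymptotically nonexpansive mapping, Asymptotic regularity

**Mathematics Subject Classification:** 47H09, 47J20, 47J25

## Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence, and $P_K$ is the metric projection onto a nonempty closed convex set $K$.

Following Goebel and Kirk [1], we call $T:C\to C$ *asymptotically nonexpansive* when there are numbers $k_n\ge1$ with $k_n\to1$ and
$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad \forall x,y\in C,\ n\in\mathbb N.$$
Its fixed points form the set $F(T)$. A *$\rho$-contraction* is a mapping with Lipschitz constant $\rho\in[0,1)$. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* when
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \forall x,y\in C.$$

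We consider bifunctions $F:C\times C\to\mathbb R$ with the usual properties, required for all $x,y,w\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The generalized equilibrium problem for $F$ and $A$ has the solution set
$$EP(F,A)=\{w\in C: F(w,y)+\langle Aw,y-w\rangle\ge0,\ \forall y\in C\}.$$
This set is written $EP(F)$ when $A=0$, and $VI(C,A)$ when $F=0$.

Takahashi and Takahashi [2] approximated a point of $F(T)\cap EP(F,A)$ for nonexpansive $T$, and Zhang and Wang [3] later removed one of their conditions. For asymptotically nonexpansive $T$, Osward, Kumar and Sangago stated the following.

**Statement 1** ([4, Theorem 2]) *Suppose that $F$ satisfies (A1)–(A4), $A:C\to H$ is $\alpha$-inverse strongly monotone, $f:C\to C$ is a $\rho$-contraction, and $T:C\to C$ is asymptotically nonexpansive, with $\Omega=F(T)\cap EP(F,A)\ne\emptyset$. Starting from $x_1\in C$, determine $z_n\in C$ and $x_{n+1}$ by*
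$$F(z_n,y)+\langle Ax_n,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-x_n\rangle\ge0,\qquad\forall y\in C,\tag{1}$$
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n,\tag{2}$$
*where $\alpha_n\in[0,1]$ and*

- *(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(ii) $0<a\le\lambda_n\le b<2\alpha$;*
- *(iii) $\lambda_n-\lambda_{n+1}\to0$;*
- *(iv) $k_n-1=o(\alpha_n)$.*

*If $T$ is asymptotically regular on $C$, then $x_n\to z$, where $z=P_\Omega f(z)$.*

Under (A1)–(A4), inequality (1) has exactly one solution $z_n$ [5, 6], denoted $T_{\lambda_n}(x_n-\lambda_nAx_n)$ in [4]. This fact serves only to define the scheme.

The regularity hypothesis has two possible meanings.

**Definition 1** *The mapping $T$ is pointwise asymptotically regular if $\|T^{n+1}x-T^nx\|\to0$ for each $x\in C$. It is uniformly asymptotically regular on bounded sets if this convergence is uniform on each bounded subset of $C$.*

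Only regularity at a point is defined in [4]. The proof there, however, applies the hypothesis at the moving points $z_n$: its formula (18) is deduced from
$$\|T^{n+1}z_n-T^nz_n\|\to0.\tag{R}$$
Strengthened regularity conditions for iterations involving $T^n$ already occur in Schu [7].

We prove that (R) is necessary and sufficient for the conclusion of Statement 1, even without (iii). This establishes Statement 1 under the uniform reading, and in every other instance in which its conclusion is true. Under the pointwise reading the statement is false, as Example 1 shows.

The closest short argument known to us is that of Sulaver [8, Lemmas 2.1–2.2 and Theorem 3.1], which belongs to the line of Xu [9], Maingé [10], and Saejung and Yotkaew [11]. It treats $A=0$, with one strongly quasi-nonexpansive mapping in place of $T^n$. Our splitting of $x_{n+1}-z$ and our closing $\varepsilon$-argument are as in [8]. In that method, the basic recursion controls residuals at $x_n$ but contains an inner product at $x_{n+1}$. Strong quasi-nonexpansiveness is used to connect the two points, and the powers $T^n$ need not have this property.

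We avoid the need to connect them by measuring the error with
$$s_n=\|x_n-z\|^2-c\|x_n-z_n\|^2$$
for a suitable $c>0$. The residual and the inner product then occur at the same point $x_{n+1}$. As a result, we need no estimate of $x_{n+1}-x_n$, $z_{n+1}-z_n$, $T^nz_n-z_n$ or $Ax_n-Az$, even along a subsequence. The proof also uses no resolvent estimates, no auxiliary lemma on real sequences and no division into cases.

## Preliminaries

Let $F$, $A$, $f$, $T$ and $\Omega$ be as in Statement 1, with no regularity assumed of $T$. We need two classical facts, and we prove both. For the first see [1, 12]; the proof of its second part uses Opial's argument [13].

**Lemma 1** *The set $F(T)$ is closed and convex. If $y_j\in C$, $y_j\rightharpoonup w$ and $y_j-Ty_j\to0$, then $w\in F(T)$.*

*Proof* Since $T$ is continuous, $F(T)$ is closed, and $T^mw\to w$ implies $Tw=w$. If $w$ is the midpoint of $p,q\in F(T)$, the parallelogram law gives
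$$\|T^mw-w\|^2=\tfrac12\|T^mw-p\|^2+\tfrac12\|T^mw-q\|^2-\tfrac14\|p-q\|^2\le\tfrac14(k_m^2-1)\|p-q\|^2\to0.$$
Hence $F(T)$ is convex.

For the second assertion, note that $w\in C$ and put $r=\limsup_j\|y_j-w\|$. As $T$ is Lipschitz, $y_j-T^my_j\to0$ for each fixed $m$. By weak convergence,
$$r^2+\|w-T^mw\|^2=\limsup_j\|y_j-T^mw\|^2=\limsup_j\|T^my_j-T^mw\|^2\le k_m^2r^2.$$
Thus $T^mw\to w$. □

The second fact is Minty's lemma in its form for bifunctions; see [5]. Put
$$G(x,y)=F(x,y)+\langle Ax,y-x\rangle.$$
Because $A$ is monotone and Lipschitz, $G$ also satisfies (A1)–(A4).

**Lemma 2** *We have $EP(F,A)=\{w\in C:G(y,w)\le0,\ \forall y\in C\}$, and this set is closed and convex.*

*Proof* The inclusion $\subset$ follows from (A2). Conversely, let $w$ belong to the right-hand set. For $y\in C$ and $0<t<1$, put $y_t=ty+(1-t)w$. Then
$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,w)\le tG(y_t,y),$$
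so $G(w,y)\ge0$ by (A3). Closedness and convexity follow from (A4). □

It follows that $\Omega$ is closed and convex. The contraction $P_\Omega f$ therefore has a unique fixed point $z$, and
$$\langle f(z)-z,w-z\rangle\le0,\qquad\forall w\in\Omega.\tag{3}$$

## Main results

**Theorem 1** *Suppose that $F$ satisfies (A1)–(A4), $A:C\to H$ is $\alpha$-inverse strongly monotone, $f:C\to C$ is a $\rho$-contraction, and $T:C\to C$ is asymptotically nonexpansive, with $\Omega=F(T)\cap EP(F,A)\neq\emptyset$. Let $\{x_n\}$ and $\{z_n\}$ be given by (1)–(2), where $\alpha_n\in[0,1]$ and (i), (ii), (iv) hold.*

*Then both sequences are bounded, and $\{x_n\}$ converges strongly to $z=P_\Omega f(z)$ if and only if (R) holds. In particular, $x_n\to z$ if $T$ is uniformly asymptotically regular on bounded sets.*

*Proof* Put
$$c=\frac12\Big(1-\frac b{2\alpha}\Big),\qquad \gamma=\frac{1-\rho^2}4,\qquad u=f(z)-z,$$
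$$d_n=\|x_n-z_n\|,\qquad s_n=\|x_n-z\|^2-cd_n^2.$$

We begin with the equilibrium step. For $y\in C$, (1) and (A2) give
$$G(y,z_n)\le\langle Ax_n-Ay,y-z_n\rangle+\frac1{\lambda_n}\langle y-z_n,z_n-x_n\rangle.$$
Writing $y-z_n=(y-x_n)+(x_n-z_n)$, we bound the first inner product by
$$-\alpha\|Ax_n-Ay\|^2+\|Ax_n-Ay\|\,d_n\le \frac{d_n^2}{4\alpha}.$$
The second inner product equals $\frac12(\|x_n-y\|^2-\|z_n-y\|^2-d_n^2)$. Hence
$$2\lambda_nG(y,z_n)\le\|x_n-y\|^2-\|z_n-y\|^2-2cd_n^2,\qquad\forall y\in C.\tag{4}$$
Since $G(z,z_n)\ge0$, the choice $y=z$ yields
$$\|z_n-z\|^2\le\|x_n-z\|^2-2cd_n^2,\qquad\text{and so}\qquad s_n\ge\tfrac12\|x_n-z\|^2.\tag{5}$$

Next, (2) can be written as
$$x_{n+1}-z-\alpha_nu=\alpha_n\big(f(x_n)-f(z)\big)+(1-\alpha_n)(T^nz_n-z).$$
By (i) and (iv), for all large $n$ we have $\alpha_n\le\frac12$ and $\alpha_n\rho^2+(1-\alpha_n)k_n^2\le1-2\gamma\alpha_n$. For these $n$, convexity of $\|\cdot\|^2$ and (5) give
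$$\begin{aligned}\|x_{n+1}-z-\alpha_nu\|^2&\le\alpha_n\rho^2\|x_n-z\|^2+(1-\alpha_n)k_n^2\big(\|x_n-z\|^2-2cd_n^2\big)\\&\le(1-2\gamma\alpha_n)\|x_n-z\|^2-cd_n^2\\&\le(1-\gamma\alpha_n)^2s_n.\end{aligned}\tag{6}$$
In particular,
$$\sqrt{s_{n+1}}\le\|x_{n+1}-z\|\le(1-\gamma\alpha_n)\sqrt{s_n}+\alpha_n\|u\|\le\max\{\sqrt{s_n},\|u\|/\gamma\}.$$
Thus $\{x_n\}$ is bounded, and so are $\{z_n\}$, $\{f(x_n)\}$ and $\{T^nz_n\}$. Expanding the left side of (6), we also obtain, for large $n$,
$$s_{n+1}\le(1-\gamma\alpha_n)s_n+2\alpha_n\langle u,x_{n+1}-z\rangle-cd_{n+1}^2.\tag{7}$$

Now assume (R) and fix $\varepsilon>0$. We claim that
$$2\alpha_n\langle u,x_{n+1}-z\rangle-cd_{n+1}^2\le\gamma\alpha_n\varepsilon\qquad\text{for all large }n.\tag{8}$$
Suppose that this inequality fails for infinitely many $n$. Along those indices,
$$2\langle u,x_{n+1}-z\rangle>\gamma\varepsilon\qquad\text{and}\qquad cd_{n+1}^2<2\alpha_n\langle u,x_{n+1}-z\rangle\to0.$$
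Along a further subsequence, $x_{n+1}$ and $z_{n+1}$ therefore have a common weak limit $w\in C$ with $\langle u,w-z\rangle>0$.

On this subsequence, the right side of (4) at index $n+1$ tends to $0$ for each $y\in C$. Since $\lambda_{n+1}\ge a$ and $G(y,\cdot)$ is weakly lower semicontinuous, we get $G(y,w)\le0$. So $w\in EP(F,A)$ by Lemma 2. Moreover, $x_{n+1}-T^nz_n=\alpha_n(f(x_n)-T^nz_n)\to0$, and (R) gives
$$\|x_{n+1}-Tx_{n+1}\|\le(1+k_1)\|x_{n+1}-T^nz_n\|+\|T^nz_n-T^{n+1}z_n\|\to0.$$
So $w\in F(T)$ by Lemma 1. This contradicts (3) and proves (8).

By (7) and (8), $s_{n+1}-\varepsilon\le(1-\gamma\alpha_n)(s_n-\varepsilon)$ for all large $n$. Iterating and using $\sum_n\alpha_n=\infty$, we find $\limsup_ns_n\le\varepsilon$. Hence $s_n\to0$, and $x_n\to z$ by (5).

Conversely, if $x_n\to z$, then (5) gives
$$\|T^{n+1}z_n-T^nz_n\|\le(k_{n+1}+k_n)\|x_n-z\|\to0.$$
The last assertion of the theorem holds because $\{z_n\}$ is bounded. □

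The following example plays no part in the proof. Its purpose is to rule out the pointwise reading of Statement 1. It combines three known devices: the contraction of Hellinger distance by Markov kernels, the coupling of random walks [14], and rotation in many small steps with little loss of norm, as in Genel and Lindenstrauss [15] and Hundal [16].

**Example 1** *Let $C$ be the closed ball of radius $2$ about $0$ in $\ell^2(\mathbb Z)$, whose standard basis is $\{e_i\}$. Take $F=0$, $f\equiv2e_0$, $\lambda_n=1$ and $x_1=0$. There exist a nonexpansive, pointwise asymptotically regular $T:C\to C$, a $1$-inverse strongly monotone $A$, and numbers $\alpha_n\in(0,1)$ such that (i)–(iv) hold and $\Omega=\{0\}$, but $\{x_n\}$ does not converge to $0$, even weakly.*

*Proof* **The mapping $T$.** Consider the random walk on $\mathbb Z$ that moves from $i$ to $i+1$, except that from $i\in\{2,4,8,\dots\}$ it moves to $i+1$ or $i+2$ with probability $\frac12$ each. Let $p_{il}$ be its transition probabilities, and let $(Q\mu)_l=\sum_ip_{il}\mu_i$ for $\mu\in\ell^1(\mathbb Z)$. With squares and roots taken coordinatewise, define
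$$Tx=\sqrt{Q(x^2)},\qquad\text{so that}\qquad T^mx=\sqrt{Q^m(x^2)}\quad(m\ge1).$$
Then $\|Tx\|=\|x\|$, and Minkowski's inequality gives $|(Tx)_l-(Ty)_l|\le(T(x-y))_l$. Hence $T$ is a nonexpansive self-mapping of $C$, and we take $k_n=1$. Also $(T^mx)_l^2\le\sum_{i\le l-m}x_i^2\to0$ as $m\to\infty$, so $F(T)=\{0\}$.

Two independent walks, started at $i$ and $l$, both visit $2^k$ for every large $k$. As $k$ increases, the difference of their arrival times has independent increments $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. By recurrence it almost surely reaches $0$, so the walks meet. Letting them move together afterwards shows that $\|Q^me_i-Q^me_l\|_1\to0$.

Since $Qe_i$ is an average of basis vectors, $\|Q^{m+1}\mu-Q^m\mu\|_1\to0$ for $\mu=e_i$. By linearity, density and $\|Q\|\le1$, the same holds for every $\mu\in\ell^1$. Therefore
$$\|T^{m+1}x-T^mx\|^2\le\|Q^{m+1}(x^2)-Q^m(x^2)\|_1\to0,$$
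and $T$ is pointwise asymptotically regular.

**An orthonormal family.** For $j\ge2$ let $n_j=2^{2^j}$, so that $n_{j+1}=n_j^2$ and $n_j>4j$. For $n_j<n<n_{j+1}$ put
$$t_n=\sum_{i=n_j}^{n-1}i,\qquad r_n=\sum_{i=n}^{n_{j+1}-1}i,\qquad u_n=T^{t_n}e_0,\qquad v_n=e_{-r_n},$$
and call $n$ *active* if $n\le n_j+j$. The numbers $r_n$ are all distinct, because within the $j$th block they decrease strictly and satisfy $n_{j+1}-1\le r_n<n_{j+2}-1$.

For active $n$ we have $n_j\le t_n\le2jn_j<n_j^2/2$. In $t_n$ steps, the walk from $0$ does not go beyond $2t_n$, so it makes at most $\log_2(2t_n)<n_j$ double steps. Hence $u_n$ is supported in $[t_n,t_n+n_j)$. These intervals are pairwise disjoint, since they lie in $[n_j,n_{j+1})$ and $t_{n+1}-t_n>n_j$. Thus $e_0$, all the $v_n$, and the $u_n$ with $n$ active form an orthonormal family.

Every $u_n$ is supported on the positive integers and every $v_n$ on the negative integers. For $\xi,\eta\ge0$ it follows that
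$$\begin{aligned}T^n(\xi u_n+\eta v_n)&=\xi u_{n+1}+\eta v_{n+1}&&(n_j<n<n_{j+1}-1),\\ T^n(\eta v_n)&=\eta e_0&&(n=n_{j+1}-1).\end{aligned}\tag{9}$$

**The mapping $A$.** Let $\theta_j=\pi/(2j)$, and define a linear operator $S$ as follows. For each active $n$ in the $j$th block, $S$ acts on $\operatorname{span}\{u_n,v_n\}$ as $\cos\theta_j$ times the rotation through $\theta_j$ from $u_n$ towards $v_n$. On the orthogonal complement of these planes, $S$ is the identity.

On each such plane $2S-I$ is the rotation through $2\theta_j$, so $2S-I$ is an isometry of $\ell^2(\mathbb Z)$. Consequently $\|S\|\le1$, and $A=I-S$ satisfies $\langle Ax,x\rangle=\|Ax\|^2$. Thus $A$ is $1$-inverse strongly monotone, $\Omega=\{0\}$, and (1) reduces to $z_n=Sx_n$.

**The iterates.** Put $q_j=\cos^j\theta_j$, and define
$$\beta_{n_2-1}=\tfrac12,\qquad\beta_{n_{j+1}-1}=\frac{1-q_j}{2-q_j}\quad(j\ge2),\qquad\beta_n=0\ \text{ otherwise}.$$
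Since $1-q_j\sim\pi^2/(8j)$, we have $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Consider the sequence in $C$ given by
$$y_1=0,\qquad y_{n+1}=2\beta_ne_0+(1-\beta_n)T^nSy_n.$$
We show that $y_{n_j}=e_0$ for all $j\ge2$. This is clear for $j=2$. If it holds for $j$, then $y_{n_j+1}=u_{n_j+1}$, and (9) gives successively
$$Sy_n=\cos^i\theta_j\,\big(\cos(i\theta_j)u_n+\sin(i\theta_j)v_n\big),\qquad n=n_j+i,\quad 1\le i\le j.$$
At $i=j$ this equals $q_jv_n$. As $S$ fixes $v_n$ for inactive $n$, we have $Sy_n=q_jv_n$ for $n_j+j\le n<n_{j+1}$. At $n=n_{j+1}-1$, therefore,
$$y_{n+1}=\big(2\beta_n+(1-\beta_n)q_j\big)e_0=e_0.$$

Finally, take $\alpha_n=\beta_n+2^{-n-3}\in(0,1)$. Conditions (i)–(iv) hold. Since $T^nS$ is nonexpansive and $C$ has diameter $4$,
$$\|x_{n+1}-y_{n+1}\|\le\|x_n-y_n\|+4\cdot2^{-n-3}.$$
Summing gives $\|x_{n_j}-e_0\|\le\frac12$, so $\langle x_{n_j},e_0\rangle\ge\frac12$ for every $j\geq 2$. □

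## Applications

Pointwise regularity does suffice when a compactness assumption is added.

**Theorem 2** *In the setting of Theorem 1, suppose that $T$ is pointwise asymptotically regular and that bounded subsets of $C$ are relatively compact, as happens when $\dim H<\infty$. Then $x_n\to z=P_\Omega f(z)$.*

*Proof* The mappings $T^{n+1}-T^n$ have a common Lipschitz constant and tend to $0$ pointwise. They therefore tend to $0$ uniformly on compact sets, and Theorem 1 applies. □

The three special cases in [4, Theorems 3–5] follow under (R), without (iii) and without boundedness of $C$.

**Theorem 3** *Let $F$ satisfy (A1)–(A4), let $f:C\to C$ be a contraction, and let $T:C\to C$ be asymptotically nonexpansive. Let $\alpha_n\in[0,1]$ satisfy (i) and (iv), and let $0<a\le\lambda_n\le b<\infty$. Consider any one of the following cases:*

- *(a) $A=0$ and $\Omega=F(T)\cap EP(F)$.*
- *(b) $F=0$, $A$ is $\alpha$-inverse strongly monotone, $b<2\alpha$, and $\Omega=F(T)\cap VI(C,A)$.*
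- *(c) $A=I-U$, $b<1-\kappa$ and $\Omega=F(T)\cap EP(F,A)$, where $0\le\kappa<1$ and $U:C\to C$ is $\kappa$-strictly pseudocontractive, that is,*
$$\|Ux-Uy\|^2\le\|x-y\|^2+\kappa\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$

*If $\Omega\ne\emptyset$ and (R) holds, then the sequence $\{x_n\}$ given by (1)–(2) converges strongly to $z=P_\Omega f(z)$. The same is true with (R) replaced by uniform asymptotic regularity of $T$ on bounded sets.*

*Proof* In case (a), $A$ is $\alpha$-inverse strongly monotone for every $\alpha>0$, and we choose $\alpha>b/2$. In case (c), substituting $U=I-A$ and expanding shows that $A$ is $\frac{1-\kappa}2$-inverse strongly monotone. Theorem 1 now covers all three cases. □
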